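# ON THE APPROXIMATION GIVEN BY THE JUMP OF THE CDT SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a strictly feasible CDT subproblem has a duality gap, the solution of its surrogate trust region problem jumps between two infeasible points. Chen and Yuan asked whether a feasible point on the line through them is a good approximate solution. We answer with exact worst-case constants. The best such point covers at least the fraction $(1-\beta)/(5+3\beta)$ of the range of the objective, where $\beta$ is the distance from the origin to the feasible set divided by the trust region radius. This fraction cannot be increased for any $\beta$, and it also gives the sharp bound on the duality gap in terms of $\beta$. We find the exact fraction in terms of the overlap of the two constraints as well. With one more line, we obtain the exact approximation ratio of the Lagrangian dual measured from any strictly feasible point. For concentric constraints, measured from the centre, this ratio is $2/3$.

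*Key words:* CDT subproblem, Duality gap, Approximation ratio.

## 1. Introduction

Let $P$ denote the subproblem of Celis, Dennis and Tapia (1985),

$$\min_{d\in\mathcal R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

subject to

$$r_1(d):=\|d\|/\Delta\le 1,\qquad r_2(d):=\|A^Td+c\|/\xi\le 1. \tag{1.2}$$

Here $B$ is symmetric and may be indefinite, $\Delta,\xi>0$, and the norm is Euclidean. **Throughout the paper $P$ is strictly feasible**, that is, some $d$ has $r_1(d)<1$ and $r_2(d)<1$. Let $\mathcal F$ be the feasible set, and let $\Phi_{\min}$, $\Phi_{\max}$ be the extreme values of $\Phi$ on it. Put

$$L(d;\lambda,\mu)=\Phi(d)+\lambda(r_1(d)^2-1)+\mu(r_2(d)^2-1),\qquad \Psi^*=\sup_{\lambda,\mu\ge0}\ \inf_d L(d;\lambda,\mu). \tag{1.3}$$

The dual value $\Psi^*$ is also the value of the standard semidefinite relaxation. The duality gap is $\Phi_{\min}-\Psi^*\ge0$.

Chen and Yuan (2001) studied the problem $P_w$ in which (1.2) is replaced by

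$$w(\|d\|^2-\Delta^2)+(1-w)(\|A^Td+c\|^2-\xi^2)\le0,\qquad 0\le w\le1 .$$

They found that, when no $P_w$ solves $P$, the solution of $P_w$ jumps across $\mathcal F$ at one value of $w$. In their Section 4 they left open whether a feasible point on the line through the two ends of the jump approximates the global solution well. We know of no earlier answer. We judge a feasible point by its objective value, through

$$\mathcal Q(d)=\frac{\Phi_{\max}-\Phi(d)}{\Phi_{\max}-\Phi_{\min}} .$$

Much has been learned about $P$ since then. Ai and Zhang (2009) characterized the instances with a gap. Bienstock (2016) proved polynomial solvability to any accuracy. Yuan, Wang, Ai and Shuai (2017) and Consolini and Locatelli (2023) narrowed the gap by cuts.

The best worst-case estimate of the gap that we know is due to Tseng (2003). If $r_1(d_0),r_2(d_0)\le\gamma<1$, it gives a feasible $d$ with

$$\Phi(d_0)-\Phi(d)\ \ge\ \frac{(1-\gamma)^2}{(\sqrt2+\gamma)^2}\,(\Phi(d_0)-\Psi^*). \tag{1.4}$$

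The refinement by Xia, Wang and Xu (2014) has the same constant for two constraints; see Ye and Zhang (2003) for related roundings. Recently Zhang and Xia (2026) obtained $\mathcal Q\ge3/10$ for every instance, from a Dikin ellipsoid and a line search. Their method does not use the dual value.

Our results involve two numbers in $[0,1)$,

$$\beta=\min\{r_1(d)\mid r_2(d)\le1\},\qquad \gamma=\min_d\max\{r_1(d),r_2(d)\}, \tag{1.5}$$

and two functions,

$$\rho_1(\beta)=\frac{1-\beta}{5+3\beta},\qquad 
\rho_2(\gamma)=\begin{cases}\dfrac{1-2\gamma^2}{2-2\gamma^2},&\gamma\le\frac12,\\[2mm] \dfrac{1-\gamma}{1+\gamma},&\gamma\ge\frac12.\end{cases} \tag{1.6}$$

When there is a gap, let $d_J$ be the best feasible point on the line of the jump. We prove the following.

- The worst value of $\mathcal Q(d_J)$ is exactly $\rho_1(\beta)$ for given $\beta$, and exactly $\rho_2(\gamma)$ for given $\gamma$.
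- The gap is at most $4(1+\beta)/(1-\beta)$ times the range $\Phi_{\max}-\Phi_{\min}$. It is at most $2\gamma/(1-\gamma)$ times the range if $\gamma\ge1/2$, and at most $1/8$ of the range if $c=0$. All three constants are sharp.
- For any strictly feasible $d_0$, the best possible constant in (1.4) is $2\sigma_1\sigma_2/(1+2\sigma_1\sigma_2)$, where $\sigma_k=1-r_k(d_0)$. The line of the jump and one line through $d_0$ suffice to reach it.

So the question has a positive answer when $\beta$ is bounded away from 1, and a negative answer without any restriction. The trust region method of Powell and Yuan (1991) chooses $\xi$ so that $\beta$ is bounded by a fixed constant below 1.

As $\gamma\to1$, estimate (1.4) guarantees $\mathcal Q$ only of order $(1-\gamma)^2$, while $\rho_2$ has order $1-\gamma$. The guarantee $\rho_2$ exceeds $3/10$ for $\gamma<7/13$. For larger $\gamma$, our examples show that the line of the jump cannot match the guarantee of Zhang and Xia.

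Section 2 collects the properties of the jump. Section 3 proves the guarantees for $d_J$, and Section 4 constructs the extremal examples. Section 5 adds the second line. The last section treats concentric constraints.

## 2. Properties of the Jump

We start from the following theorem of Ai and Zhang (2009), which builds on property $\mathcal J$ of Chen and Yuan. Our multipliers differ from theirs by positive factors.

**Theorem 2.1.** *If $\Psi^*<\Phi_{\min}$, there are $\lambda,\mu>0$ such that the Hessian of $L(\cdot;\lambda,\mu)$ is positive semidefinite of rank $n-1$, and $\nabla_dL=0$ has two solutions $a_1,a_1'$ with*

$$r_1(a_1)=r_1(a_1')=1,\qquad r_2(a_1)<1<r_2(a_1').$$

The minimizers of $L(\cdot;\lambda,\mu)$ then form a line $Z$. On $Z$ the function $r_2^2$ is the squared norm of a nonconstant affine map, so it is strictly convex. Hence $Z\cap\{r_2\le1\}$ is a bounded segment which has $a_1$ in its interior and excludes $a_1'$. Thus a gap implies the following situation.

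**Definition 2.1.** *We call $(\lambda,\mu,Z)$ a jump triple if $\lambda,\mu>0$, the minimizers of $L(\cdot;\lambda,\mu)$ form the line $Z$, and there are four distinct points $a_1',a_2,a_1,a_2'$, in this order on $Z$, such that*

$$Z\cap\{r_k\le1\}=[a_k,a_k'],\qquad k=1,2.$$

For a jump triple, $Z\cap\mathcal F=[a_2,a_1]$, $r_1(a_2)<1$ and $r_2(a_1)<1$. Define the concave function

$$G(d)=\lambda(1-r_1(d)^2)+\mu(1-r_2(d)^2). \tag{2.1}$$

**Lemma 2.1.** *Let $(\lambda,\mu,Z)$ be a jump triple.*

i) *There are $\omega_1,\omega_2\in(0,1)$ such that, for every quadratic function $f$, the number*

$$Ef=\omega_kf(a_k)+(1-\omega_k)f(a_k') \tag{2.2}$$

*is the same for $k=1,2$. Moreover $Er_1^2=Er_2^2=1$ and $E\Phi=\Psi^*$.*

ii) *$\Phi\ge\Psi^*+G$ on $\mathcal R^n$, with equality exactly on $Z$.*

iii) *The duality gap is positive and the jump triple is unique.*

*Proof.* Choose $\omega_1$ so that (2.2) with $k=1$ gives $Er_2^2=1$. Clearly $Er_1^2=1$. The mean

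$$m=\omega_1a_1+(1-\omega_1)a_1'$$

has $r_2(m)<1$ by strict convexity. So $m=\omega_2a_2+(1-\omega_2)a_2'$ with $\omega_2\in(0,1)$. The two functionals in (2.2) agree on affine functions and on $r_2^2$, and these span the quadratics on $Z$.

For any $\lambda',\mu'\ge0$ we have

$$\inf_dL(d;\lambda',\mu')\le EL(\cdot;\lambda',\mu')=E\Phi, \tag{2.3}$$

with equality for $(\lambda,\mu)$. Therefore $\Psi^*=E\Phi=\min L(\cdot;\lambda,\mu)$. Since $\Phi=L+G$, this proves i) and ii).

On $\mathcal F$ we have $G\ge0$, and $G>0$ on $[a_2,a_1]$. By ii) and compactness, $\Phi_{\min}>\Psi^*$.

Suppose that equality holds in (2.3) for $(\lambda',\mu')$. Then $a_1$ and $a_1'$ minimize the quadratic $L(\cdot;\lambda',\mu')$, so it equals $\Psi^*$ on $Z$. Thus $(\lambda'-\lambda)(r_1^2-1)+(\mu'-\mu)(r_2^2-1)$ vanishes on $Z$. Evaluation at $a_1$ and $a_2$ gives $\mu'=\mu$ and $\lambda'=\lambda$. □

The condition $G\ge0$ is the constraint of $P_w$ for $w=\lambda\xi^2/(\lambda\xi^2+\mu\Delta^2)$. On $Z$, the function $G$ has one zero between $a_1'$ and $a_2$, and one between $a_1$ and $a_2'$. By ii), these zeros are the two solutions of $P_w$. Hence $Z$ is the line in the question of Chen and Yuan.

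Since $\Phi=\Psi^*+G$ is concave on $Z$, the point $d_J$ is the better of $a_1$ and $a_2$. We put

$$\delta:=\Phi(d_J)-\Psi^*=\min\{G(a_1),G(a_2)\}>0. \tag{2.4}$$

## 3. An Approximate Solution on the Line of the Jump

**Theorem 3.1.** *If $P$ has a duality gap, then*

$$\Phi_{\max}-\Phi(d_J)\ \ge\ \max\{\rho_1(\beta),\rho_2(\gamma)\}\,(\Phi_{\max}-\Psi^*). \tag{3.1}$$

*In particular, $\mathcal Q(d_J)\ge\max\{\rho_1(\beta),\rho_2(\gamma)\}$.*

*Proof.* Let $M=\max_{\mathcal F}G$. Lemma 2.1 ii) gives $\Phi_{\max}-\Psi^*\ge M$, so

$$\frac{\Phi_{\max}-\Phi(d_J)}{\Phi_{\max}-\Psi^*}\ \ge\ 1-\frac{\delta}{M}. \tag{3.2}$$

It remains to bound $M/\delta$ from below. Each $r_k$ is nonnegative and convex, which implies

$$G\Big(\frac{d+d'}2\Big)\ge\frac{G(d)+G(d')}2+\frac\lambda4\big(r_1(d)-r_1(d')\big)^2+\frac\mu4\big(r_2(d)-r_2(d')\big)^2. \tag{3.3}$$

Put $x=r_1(a_2)$ and $y=r_2(a_1)$. By (2.4),

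$$\lambda(1-x^2)\ge\delta,\qquad \mu(1-y^2)\ge\delta. \tag{3.4}$$

First let $d_0\in\mathcal F$ attain $\beta$ in (1.5). Since $x\ge\beta$, we have $G(d_0)\ge\lambda(1-\beta^2)\ge\delta$. Apply (3.3) to $d_0$ and $a_1$. This gives

$$M\ge\delta+\frac\lambda4(1-\beta)^2\ge\delta\Big(1+\frac{1-\beta}{4(1+\beta)}\Big)=\delta\,\frac{5+3\beta}{4(1+\beta)} .$$

With (3.2), this proves the bound $\rho_1(\beta)$.

Next let $d_0\in\mathcal F$ attain $\gamma$, and put $t=(x+y)/2$. Apply (3.3) to $a_1$ and $a_2$. By (3.4) and the convexity of $(1-x)/(1+x)$,

$$\frac M\delta\ \ge\ 1+\frac14\Big(\frac{1-x}{1+x}+\frac{1-y}{1+y}\Big)\ \ge\ 1+\frac{1-t}{2(1+t)}. \tag{3.5}$$

Also $G(d_0)\ge(\lambda+\mu)(1-\gamma^2)$. By (3.4) and the convexity of $1/(1-x^2)$,

$$\frac M\delta\ \ge\ \frac{2(1-\gamma^2)}{1-t^2}. \tag{3.6}$$

If $\gamma\le1/2$, (3.6) gives $M/\delta\ge2(1-\gamma^2)$. If $\gamma\ge1/2$, use (3.5) when $t\le2\gamma-1$ and (3.6) when $t\ge2\gamma-1$. Both give $M/\delta\ge(1+\gamma)/(2\gamma)$. Now (3.2) proves the bound $\rho_2(\gamma)$. □

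Since $\Phi_{\min}\le\Phi(d_J)$, the theorem also bounds the gap.

**Corollary 3.1.** *Every strictly feasible CDT subproblem satisfies*

$$\Phi_{\min}-\Psi^*\le\frac{4(1+\beta)}{1-\beta}\,(\Phi_{\max}-\Phi_{\min}). \tag{3.7}$$

*If $\gamma\ge1/2$, it also satisfies*

$$\Phi_{\min}-\Psi^*\le\frac{2\gamma}{1-\gamma}\,(\Phi_{\max}-\Phi_{\min}). \tag{3.8}$$

## 4. Limits of the Approximation

**Theorem 4.1.** *The following statements hold, already for $n=2$.*

i) *For each $\beta\in[0,1)$, the infimum of $\mathcal Q(d_J)$ over instances with a gap and this value of $\beta$ is $\rho_1(\beta)$.*

ii) *For each $\gamma\in[0,1)$, the corresponding infimum is $\rho_2(\gamma)$.*

iii) *The constant in (3.7) is best possible for each $\beta\in[0,1)$. The constant in (3.8) is attained for each $\gamma\in[1/2,1)$.*

Both families of examples come from one construction. Take two ellipses and a line $Z$ that meets them as in Definition 2.1. Let $l$ be an affine function with zero set $Z$. Choose $\lambda,\mu,\varepsilon>0$ and put

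$$\Phi=G+\varepsilon l^2. \tag{4.1}$$

Then $L(\cdot;\lambda,\mu)=\varepsilon l^2$, so $(\lambda,\mu,Z)$ is a jump triple and $\Psi^*=0$. A constant term in $\Phi$ affects none of our ratios.

The boundaries of the two ellipses cross, because $r_2-1$ changes sign on the first boundary. At a crossing point $G=0$. Hence, with the other data fixed,

$$\Phi_{\min}\to0\quad\text{and}\quad\Phi_{\max}\to\max_{\mathcal F}G\qquad\text{as }\varepsilon\to0. \tag{4.2}$$

*Proof of Theorem 4.1.* The lower bounds in i) and ii) are Theorem 3.1.

For i) and iii), write $d=(s,t)$, fix $R\ge1$, and take the constraints

$$s^2+t^2\le1,\qquad (s-\beta-R)^2+t^2\le R^2 .$$

The first parameter in (1.5) is $\beta$. Let $l=t$. The four points on $Z$ have $s=-1,\ \beta,\ 1,\ \beta+2R$. Choose $\lambda=1$ and $\mu=\nu R^2$, where

$$\nu=\frac{1+\beta}{2R+\beta-1}.$$

Then $G(a_1)=G(a_2)=1-\beta^2$, and

$$G=1-\beta^2+(1+\nu)\big[(s-\beta)(1-s)-t^2\big].$$

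For $0<\varepsilon\le1+\nu$ it follows that

$$\Phi(d_J)=1-\beta^2,\qquad \Phi_{\max}=1-\beta^2+\tfrac14(1+\nu)(1-\beta)^2 .$$

Let $\varepsilon\to0$ and then $R\to\infty$, so that $\nu\to0$. By (4.2), $\mathcal Q(d_J)\to(1-\beta)/(5+3\beta)$. This proves i).

Now take $\varepsilon=1+\nu$. Since $\beta\le s\le1$ on $\mathcal F$, we have $\Phi_{\min}=1-\beta^2$. Therefore

$$\frac{\Phi_{\min}-\Psi^*}{\Phi_{\max}-\Phi_{\min}}=\frac{4(1+\beta)}{(1+\nu)(1-\beta)} .$$

As $R\to\infty$ this tends to the constant in (3.7). For $R=1$ we have $\nu=1$ and $\gamma=(1+\beta)/2$, and the ratio equals $2\gamma/(1-\gamma)$. This proves iii).

For ii), choose $0<p\le1-\gamma$ and $h=\frac12\sqrt{1-(\gamma+p)^2}$. In coordinates $(s,t)$, put

$$r_1^2=(\gamma+ps)^2+(t+hs)^2,\qquad r_2^2=(\gamma-ps)^2+(t-hs)^2 .$$

The invertible change of variables $d=(\gamma+ps,\ t+hs)$ brings these to the form (1.2). With $\lambda=\mu=1$,

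$$G=2-2\gamma^2-2(p^2+h^2)s^2-2t^2 .$$

Since $r_1=r_2=\gamma$ at $s=t=0$, the second parameter in (1.5) is $\gamma$, and $\max_{\mathcal F}G=2-2\gamma^2$.

Let $l=t-h$. At $(1,h)$ we have $r_1=1$ and $r_2=|\gamma-p|<1$. At $(-1,h)$ the two values are exchanged. Both $r_k^2$ are strictly convex on $Z$, so the order in Definition 2.1 holds with $a_1=(1,h)$ and $a_2=(-1,h)$. Thus $\Phi(d_J)=1-(\gamma-p)^2$, and (4.2) gives

$$\mathcal Q(d_J)\to1-\frac{1-(\gamma-p)^2}{2-2\gamma^2}\qquad\text{as }\varepsilon\to0. \tag{4.3}$$

Take $p=1-\gamma$ if $\gamma\ge1/2$, and let $p\to\gamma$ otherwise. In both cases we obtain $\rho_2(\gamma)$. □

By iii), no method that produces a feasible point can improve $\rho_1(\beta)$ in (3.1). The same holds for $\rho_2(\gamma)$ when $\gamma\ge1/2$.

It matters which point of the line is chosen. For the two discs above, take $\lambda=1$ and let $\mu,\varepsilon\to0$. Then $\Phi$ tends uniformly on $\mathcal F$ to $1-\|d\|^2$, which is largest at $a_2$. So $\mathcal Q(a_2)\to0$, even for $\beta=0$.

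## 5. A Second Line

We now measure the decrease of $\Phi$ from a given strictly feasible point $d_0$. Put $\gamma_k=r_k(d_0)<1$ and $\sigma_k=1-\gamma_k$.

**Theorem 5.1.** *If $P$ has a duality gap, there are two feasible points $d_+,d_-$, collinear with $d_0$, such that the best point $\hat d$ among $a_1,a_2,d_+,d_-$ satisfies*

$$\Phi(d_0)-\Phi(\hat d)\ \ge\ \frac{2\sigma_1\sigma_2}{1+2\sigma_1\sigma_2}\,(\Phi(d_0)-\Psi^*). \tag{5.1}$$

*For every $(\gamma_1,\gamma_2)\in[0,1)^2$ the constant is best possible, even if $\hat d$ is replaced by a global solution.*

For $c=0$ and $d_0=0$ the constant is $2/3$, while (1.4) gives $1/2$. The second line is needed, because the example in (4.3) with $\gamma=0$ and $p\to0$ gives only $1/2$ for $d_J$.

The proof uses homogeneous coordinates and two lemmas. Write $\bar d=(1,d)$. For $z=(z_0,d)$ define

$$\ell(z)=z_0,\qquad N_1(z)=\|d\|/\Delta,\qquad N_2(z)=\|A^Td+z_0c\|/\xi .$$

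Each $N_k$ is a seminorm. A nonzero $z$ satisfies $N_1(z),N_2(z)\le\ell(z)$ exactly when it is a positive multiple of $\bar d$ for some $d\in\mathcal F$.

Put $u_k=\sqrt{\omega_k}\,\bar a_k$ and $u_k'=\sqrt{1-\omega_k}\,\bar a_k'$. By Lemma 2.1,

$$X:=E(\bar d\bar d^T)=u_ku_k^T+u_k'u_k'^T,\qquad N_k(u_k)=\ell(u_k),\qquad N_k(u_k')=\ell(u_k'). \tag{5.2}$$

Give the plane $V=\operatorname{span}\{u_1,u_1'\}$ the inner product in which $u_1,u_1'$ are orthonormal. Two factorizations of $X$ into two columns differ by an orthogonal matrix, so $u_2,u_2'$ are orthonormal too.

The vector $\bar m=\ell(u_1)u_1+\ell(u_1')u_1'$ has unit length, and $\ell=\langle\bar m,\cdot\rangle$ on $V$. The points $a_1',a_2,m,a_1,a_2'$ lie in this order on $Z$, so their rays lie in this order in the half-plane $\ell>0$. Hence there are orthonormal coordinates on $V$ in which

$$\begin{aligned}u_1&=(\cos\theta,\sin\theta),& u_1'&=(\sin\theta,-\cos\theta),\\ u_2&=(\cos\theta,-\sin\theta),& u_2'&=(\sin\theta,\cos\theta),\end{aligned}\qquad \bar m=(\cos\psi,\sin\psi),$$

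with $|\psi|<\theta<\pi/4$. In particular,

$$\ell(u_1)=\cos(\theta-\psi),\quad \ell(u_1')=\sin(\theta-\psi),\quad \ell(u_2)=\cos(\theta+\psi),\quad \ell(u_2')=\sin(\theta+\psi). \tag{5.3}$$

Let $\chi=\cos2\theta\in(0,1)$. For $|\varphi|<\theta$ define

$$v=\kappa(\sin\varphi,\cos\varphi)\in V,\qquad \kappa=\Big(\frac{\chi}{\cos(\theta+\varphi)\cos(\theta-\varphi)}\Big)^{1/2}.$$

Then

$$v=x_1u_1-x_1'u_1'=x_2'u_2'-x_2u_2, \tag{5.4}$$

with the positive coefficients

$$x_1=\kappa\sin(\theta+\varphi),\quad x_1'=\kappa\cos(\theta+\varphi),\quad x_2=\kappa\sin(\theta-\varphi),\quad x_2'=\kappa\cos(\theta-\varphi).$$

They satisfy

$$x_1'x_2'=\chi,\qquad x_1x_2=\chi\,\frac{\cos2\varphi-\chi}{\cos2\varphi+\chi}\le\chi\,\frac{1-\chi}{1+\chi}. \tag{5.5}$$

**Lemma 5.1.** *For every $|\varphi|<\theta$ there are $\eta_1,\eta_2\ge0$ with*

$$X=\eta_1u_1u_1^T+\eta_2u_2u_2^T+vv^T .$$

*Proof.* In the coordinates of $V$, the matrix $X$ is the identity. Evaluate the bilinear form $I-vv^T$ on the basis $u_1',u_2'$. The mixed value is $-\chi+x_1'x_2'=0$. The diagonal values are $1-x_1'^2$ and $1-x_2'^2$.

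Now $\langle u_k,u_k'\rangle=0$ and $\langle u_1,u_2'\rangle=\langle u_2,u_1'\rangle=\sin2\theta$. So the identity holds with

$$\eta_1=\frac{1-x_2'^2}{\sin^22\theta},\qquad \eta_2=\frac{1-x_1'^2}{\sin^22\theta}.$$

Since $\cos(\theta\pm\varphi)>\chi$, we have $x_1'^2=\chi\cos(\theta+\varphi)/\cos(\theta-\varphi)<1$, and likewise $x_2'^2<1$. □

**Lemma 5.2.** *There are $|\varphi|<\theta$ and $\tau_+,\tau_->0$ such that $z_\pm=\tau_\pm\bar d_0\pm v$ are positive multiples of $\bar d_\pm$ with $d_\pm\in\mathcal F$, and*

$$\tau_+\tau_-\le\frac{2\chi(1-\chi)}{\sigma_1\sigma_2}\le\frac1{2\sigma_1\sigma_2}. \tag{5.6}$$

*Proof.* Define

$$T_1^+=\frac{2x_1'\ell(u_1')}{\sigma_1},\quad T_1^-=\frac{2x_1\ell(u_1)}{\sigma_1},\quad T_2^+=\frac{2x_2\ell(u_2)}{\sigma_2},\quad T_2^-=\frac{2x_2'\ell(u_2')}{\sigma_2},$$

and let $\tau_\pm=\max\{T_1^\pm,T_2^\pm\}$. By (5.2), (5.4) and the triangle inequality, $N_k(v)\le x_k\ell(u_k)+x_k'\ell(u_k')$. Comparison with the value of $\ell(v)$ given by (5.4) shows that

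$$N_k(v)\mp\ell(v)\le\sigma_kT_k^\pm\le\sigma_k\tau_\pm .$$

Therefore

$$N_k(z_\pm)\le\tau_\pm\gamma_k+N_k(v)\le\tau_\pm\pm\ell(v)=\ell(z_\pm).$$

The feasible points of $Z$ correspond to polar angles in $[-\theta,\theta]$, while $v$ has polar angle $\pi/2-\varphi$. So $v$ is not a multiple of $\bar d_0$, and $z_\pm\ne0$. This proves feasibility.

We choose $\varphi$ so that $T_1^+T_1^-=T_2^+T_2^-$. Put $S_1=\sin(2\theta-2\psi)/\sigma_1^2$ and $S_2=\sin(2\theta+2\psi)/\sigma_2^2$, which are positive. The condition reads $S_1\sin(2\theta+2\varphi)=S_2\sin(2\theta-2\varphi)$. It has the solution $\varphi\in(-\theta,\theta)$ given by

$$\tan2\varphi=\frac{S_2-S_1}{S_2+S_1}\tan2\theta .$$

For this $\varphi$, we have $T_1^+\ge T_2^+$ if and only if $T_2^-\ge T_1^-$. Hence $\tau_+\tau_-$ equals $T_1^+T_2^-$ or $T_2^+T_1^-$. By (5.3) and (5.5),

$$\sigma_1\sigma_2\,T_1^+T_2^-=2x_1'x_2'(\cos2\psi-\chi)\le2\chi(1-\chi),$$

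$$\sigma_1\sigma_2\,T_2^+T_1^-=2x_1x_2(\cos2\psi+\chi)\le2\chi(1-\chi).$$

This proves (5.6). □

*Proof of Theorem 5.1.* The points $d_+,d_-,d_0$ are collinear, since $z_\pm$ lie in the span of $\bar d_0$ and $v$. Put $\tau=\tau_+\tau_-$. Expanding $z_\pm z_\pm^T$ and using Lemma 5.1, we get

$$X+\tau\bar d_0\bar d_0^T=\eta_1u_1u_1^T+\eta_2u_2u_2^T+\frac{\tau_-z_+z_+^T+\tau_+z_-z_-^T}{\tau_++\tau_-}.$$

The right side is a nonnegative combination of the matrices $\bar d\bar d^T$ for $d=a_1,a_2,d_+,d_-$. The top left entry shows that the weights sum to $1+\tau$. Since $\Phi(d)$ is a linear function of $\bar d\bar d^T$ and $E\Phi=\Psi^*$,

$$\Psi^*+\tau\Phi(d_0)\ge(1+\tau)\Phi(\hat d).$$

Together with (5.6), this gives (5.1).

For sharpness, let $0<\varepsilon<1/2$ and $d=(s,\ \varepsilon(t-\gamma_2))$, and consider

$$\Phi=(1-s)(1-t),\qquad r_1^2=s^2+\varepsilon^2(t-\gamma_2)^2,\qquad r_2^2=t^2. \tag{5.7}$$

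This is a CDT subproblem with $\Delta=\xi=1$, $A=(0,1/\varepsilon)^T$ and $c=\gamma_2$. The point $d_0=(\gamma_1,0)$ has $r_k(d_0)=\gamma_k$ and $\Phi(d_0)=\sigma_1\sigma_2$. Also $\Phi_{\min}=0$, attained at $d=(1,0)$.

Put $e=\sqrt{1-\varepsilon^2}$ and average over the two points

$$(s,t)=\Big(e\,\frac{1\pm\sqrt3}2,\ \frac{1\mp\sqrt3}2\Big). \tag{5.8}$$

The average of $r_2^2$ is 1. That of $r_1^2$ is $e^2+\varepsilon^2(1-\gamma_2+\gamma_2^2)\le1$. That of $\Phi$ is $\frac12-e$. Averaging $L$ as in (2.3) gives $\Psi^*\le\frac12-e$. Hence

$$\frac{\Phi(d_0)-\Phi_{\min}}{\Phi(d_0)-\Psi^*}\le\frac{\sigma_1\sigma_2}{\sigma_1\sigma_2+e-\frac12},$$

and the right side tends to the constant in (5.1) as $\varepsilon\to0$. □

Rearranging (5.1) shows that a gap forces the objective to grow inside the feasible set.

**Corollary 5.1.** *Every $d\in\mathcal F$ satisfies*

$$\Phi(d)-\Phi_{\min}\ \ge\ 2\,(\Phi_{\min}-\Psi^*)\,(1-r_1(d))(1-r_2(d)),$$

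*and the factor 2 cannot be increased.*

## 6. Further Study of the Concentric Case

For $c=0$ we can also find the exact size of the gap relative to the range. The proof combines the rotation of rank-one factors due to Sturm and Zhang (2003) with the product inequalities for a square; for these see Anstreicher and Burer (2010). The extremal configuration (5.8) is the familiar one for the semidefinite relaxation of the maximum cut of a triangle.

**Theorem 6.1.** *If $c=0$, then*

$$\Phi_{\min}-\Psi^*\le\tfrac18(\Phi_{\max}-\Phi_{\min}). \tag{6.1}$$

*If in addition $B$ is negative semidefinite, then*

$$\Phi_{\min}-\Psi^*\le\tfrac14(\Phi(0)-\Phi_{\min}). \tag{6.2}$$

*Both constants are best possible.*

*Proof.* We may assume that there is a gap. The distinct points $a_1,a_1'$ lie on the sphere $r_1=1$, and $a_1'\ne-a_1$ because $r_2(a_1)\ne r_2(a_1')$. So they are linearly independent.

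Write $E(dd^T)=y_1y_1^T+y_2y_2^T$, with $y_1,y_2$ a basis of their span. The values of $r_1^2-r_2^2$ at $y_1$ and $y_2$ sum to zero. Rotating the pair through a right angle exchanges these values, so some rotation makes both zero. After scaling we obtain

$$E(dd^T)=\alpha_1e_1e_1^T+\alpha_2e_2e_2^T,\qquad r_1(e_j)=r_2(e_j)=1,\qquad \alpha_1+\alpha_2=1 .$$

On this plane write $d=\frac12(s+t)e_1+\frac12(s-t)e_2$. Then $Es^2=Et^2=1$. The points $(s,t)=(i,j)$ with $i,j=\pm1$ are $\pm e_1$ and $\pm e_2$, so they are feasible. Define

$$\pi_{ij}=\tfrac14E\big[(1+is)(1+jt)\big].$$

Checking the functions $1,s,t,st,s^2,t^2$ shows that $Ef=\sum\pi_{ij}f(i,j)$ for every quadratic $f$.

The sum of any two of the four weights is $\frac12(1\pm Es)$, $\frac12(1\pm Et)$ or $\frac12(1\pm E(st))$, which is nonnegative. So at most one weight is negative. Moreover,

$$0\le E(1+is+jt)^2=1+8\pi_{ij}.$$

Thus the positive weights sum to at most $9/8$, and

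$$\Phi_{\max}-\Psi^*=\sum\pi_{ij}\big(\Phi_{\max}-\Phi(i,j)\big)\le\tfrac98(\Phi_{\max}-\Phi_{\min}).$$

This is (6.1). If $\Phi$ is concave, every $d\in\mathcal F$ satisfies $\Phi(d)+\Phi_{\min}\le\Phi(d)+\Phi(-d)\le2\Phi(0)$. Hence $\Phi_{\max}-\Phi_{\min}\le2(\Phi(0)-\Phi_{\min})$, and (6.2) follows.

In (5.7) with $\gamma_2=0$, the range is at most 4 and the gap is at least $e-\frac12$. Letting $\varepsilon\to0$ shows that $1/8$ is sharp.

With the same constraints, take the concave objective

$$\Phi=(1-s)(1-t)+\tfrac12(2-s^2-t^2)=2-s-t-\tfrac12(s-t)^2 .$$

Here $\Phi_{\min}\ge0$ and $\Phi(0)=2$. Averaging over (5.8) gives $\Psi^*\le\frac12-e+\frac12\varepsilon^2$. Letting $\varepsilon\to0$ shows that $1/4$ is sharp. □

One constant is not determined here: the largest ratio of the gap to the range for $0<\gamma<1/2$. Corollary 5.1 bounds it by $1/(2(1-\gamma)^2)$. Its exact value is $1/8$ at $\gamma=0$ and $2$ at $\gamma=1/2$.
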